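# Weighted composite quantile regression and model averaging with many spline knots

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Focused model selection and model averaging for weighted composite quantile regression (WCQR) in additive partially linear models rest on an expansion of the submodel estimators. Xu, Wang & Huang (2014) obtained it when the number of knots $J_n$ is $o(n^{1/2})$. Like them, we assume that the errors are independent of the covariates and that the linear covariates have a smooth additive conditional mean. For a regular design density and a bounded error density, we prove the same expansion for all $J_n=o(n)$ above a lower limit that requires no undersmoothing. A finite error mean is assumed only when $J_n$ is within a logarithmic factor of $n$. The bound $o(n)$ cannot be relaxed. We then let the spline fit use a fixed fraction, less than one, of the degrees of freedom. If the error density is positive with finite mean and Fisher information, and the conditional covariance of the linear covariates is uniformly nonsingular, the estimator remains root-$n$ consistent. It has a sandwich-type expansion when there is one nonparametric component, and for any number of components if the check function is rounded over a shrinking window of larger order than $1/n$. A single confidence interval is asymptotically exact under all these expansions.

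Key words: Contiguity; Frequentist model averaging; Many regressors; Regression rank scores; Weighted composite quantile estimator.

Running headline: Composite quantile regression with many knots

## 1 Introduction

Inference after model selection has to account for the bias of small models and the variance of large ones. The focused information criterion (FIC) of Claeskens & Hjort (2003) and the frequentist model averaging (FMA) of Hjort & Claeskens (2003) do this through a joint expansion of all submodel estimators. Xu et al. (2014) derived such an expansion for a weighted version of the composite quantile estimator of Zou & Yuan (2008) in additive partially linear models. Their Theorem 1 requires $n^{1/(2r)}\ll J_n\ll n^{1/2}$, where $r>1$ is the smoothness of the unknown functions. The lower limit excludes the rate $n^{1/(2r+1)}$ that is best for estimating these functions. The upper limit excludes fits with few observations per knot.

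Later results for quantile splines allow heteroscedastic errors but also restrict the dimension. Sherwood & Wang (2016) take $J_n$ of order $n^{1/(2r+1)}$. For B-splines, the series theory of Belloni et al. (2019) and the partially linear theorem of Chao et al. (2017) need $J_n^4\ll n$, up to logarithms. In purely nonparametric models with overlapping basis functions, Chao et al. (2017) and Cattaneo et al. (2025) reach $J_n^2\ll n$, again up to logarithms.

More is known when the nuisance regressors are indicators of disjoint groups. Chiang & Wu (2026) and Arellano et al. (2026) allow $o(n^{3/4})$ fixed effects among $n$ observations, and the former also treat a special class of panels without a growth restriction. Their calculations use order statistics within groups, which have no counterpart for additive splines.

For least squares, Donald & Newey (1994) allow $o(n)$ series terms, and Cattaneo et al. (2018) allow a number proportional to $n$. In the proportional regime, the variance of an M-estimator differs from its classical value (El Karoui et al., 2013; Donoho & Montanari, 2016). Normal limits in that regime were proved by Lei et al. (2018) for smooth strongly convex losses, and by Bellec et al. (2022) for Gaussian designs and Lipschitz scores. Neither result covers the check function on a spline design.

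This paper makes two contributions, under the conditions listed in Section 2.

1. We prove the expansion of Xu et al. (2014), for their unsmoothed estimator, throughout the range $n^{1/(2r+2s)}\ll J_n\ll n$. Here $r>0$ is the smoothness of the regression functions and $s>1/2$ is that of the conditional mean of the linear covariates. The upper limit is sharp.
2. For $J_n$ proportional to $n$, we prove root-$n$ consistency. We also find the expansion that replaces the classical one, and estimate its variance. This last step is for the unsmoothed estimator with one nonparametric component, and for a very slightly smoothed estimator with several.

The proofs use no Bahadur representation of the spline coefficients. They work with the dual solution, that is, the regression rank scores of Gutenbrunner & Jurečková (1992), as Chiang & Wu (2026) and Chiang et al. (2026) do for panels. Contiguity arguments for the asymptotic linearity of rank statistics go back to Jurečková (1969). The step we add is Lemma A.2: stability of the dual solution on average, with no rate, already forces the profile loss to be locally quadratic.

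Section 2 gives the model and conditions, Section 3 the results, and Section 4 some remarks on what remains open. Proofs are collected in the Appendix.

## 2 Notations and Conditions

We observe independent copies $(Y_i,\mathbf X_i,\mathbf Z_i)$ from

$$Y_i=a_0+\sum_{j=1}^m f_j(X_{ji})+\mathbf Z_i^T\boldsymbol\beta_0+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\mathbf X_i\in[0,1]^m$, $\mathbf Z_i\in\mathbb R^p$, and $\varepsilon_i$ is independent of $(\mathbf X_i,\mathbf Z_i)$. The law of $(\mathbf X,\mathbf Z,\varepsilon)$ does not depend on $n$. The error has distribution function $G$ and density $g$. Put

$$\Gamma(\mathbf x)=E(\mathbf Z|\mathbf X=\mathbf x),\quad \mathbf U_i=\mathbf Z_i-\Gamma(\mathbf X_i),\quad \boldsymbol\Sigma(\mathbf x)=\mathrm{var}(\mathbf Z|\mathbf X=\mathbf x),\quad \boldsymbol\Sigma=E\boldsymbol\Sigma(\mathbf X).$$

The symbols $\mathbf Y$ and $\boldsymbol\varepsilon$ denote $n$-vectors, and $\mathbb Z$ and $\mathbb U$ are the matrices with rows $\mathbf Z_i^T$ and $\mathbf U_i^T$.

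Under local misspecification, $\boldsymbol\beta_0=(\boldsymbol\beta_{f,0}^T,n^{-1/2}\boldsymbol\delta^T)^T$. Write $\boldsymbol\beta_*=(\boldsymbol\beta_{f,0}^T,\mathbf 0^T)^T$ and $\bar{\boldsymbol\delta}=(\mathbf 0^T,\boldsymbol\delta^T)^T$. A submodel $S$ keeps all coordinates of the first block and some of the second, and $\Pi_S$ is the matrix that selects them.

For $r=r_0+r_1$ with $r_0\ge0$ an integer and $0<r_1\le1$, let $\mathcal H_r$ be the class of functions on $[0,1]$ whose $r_0$th derivative is Hölder of order $r_1$. Let $\mathcal G_n$ be the space of additive splines of fixed degree $q$, constants included, with $J_n$ nonrandom interior knots per component. The ratio of the largest to the smallest knot spacing is bounded. Define

$$\mathcal V_n=\{(v(\mathbf X_1),\dots,v(\mathbf X_n))^T:v\in\mathcal G_n\},\qquad d_n=\dim\mathcal V_n\le m(J_n+q+1).$$

Fix levels $0<\tau_1<\dots<\tau_K<1$ and positive weights $w_k$ with sum one. Let $\xi_k=G^{-1}(\tau_k)$, $\phi_\tau(x)=\tau-I(x<0)$ and $\rho_\tau(x)=x\phi_\tau(x)$. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

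*Condition 1:* The density of $\mathbf X$ is bounded away from zero and infinity on $[0,1]^m$, and each $f_j\in\mathcal H_r$, where $0<r\le q+1$.

*Condition 2:* $\Gamma(\mathbf x)=\sum_j\Gamma_j(x_j)$ with all entries in $\mathcal H_s$, where $1/2<s\le q+1$. Moreover, $E\|\mathbf Z\|^2<\infty$ and $\boldsymbol\Sigma$ is invertible.

*Condition 3:* $n^{1/(2r+2s)}\ll J_n\ll n$.

*Condition 4:* The density $g$ is bounded, and is positive and continuous at each $\xi_k$. Either $J_n\log J_n\ll n$ or $E|\varepsilon|<\infty$.

Compared with Xu et al. (2014), these conditions widen the range of $J_n$ at both ends. They also ask for less smoothness of $f_j$, $\Gamma_j$ and $g$, and for fewer moments of $\mathbf Z$. Two requirements are added: $g$ is bounded everywhere, and the density bounds concern the joint law of $\mathbf X$ rather than its marginals. The density of $\mathbf X$ is not needed for Theorem 1 if $E|\varepsilon|<\infty$ and $J_n\gg n^{1/(2s)}$.

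With proportionally many knots, the following replace Conditions 3 and 4.

*Condition 5:* For some $c_0>0$, $J_n\ge c_0n$, $P\{d_n\le(1-c_0)n\}\to1$, and the eigenvalues of $\boldsymbol\Sigma(\mathbf X)$ are at least $c_0$ almost surely.

*Condition 6:* The density $g$ is positive and absolutely continuous on $\mathbb R$, $E|\varepsilon|<\infty$, and $\mathcal I=E\ell^2(\varepsilon)<\infty$, where $\ell=-g'/g$.

The requirement on $d_n$ holds if $\limsup mJ_n/n<1$. Condition 6 implies that $g$ is bounded.

## 3 Model averaging based on the WCQR with many knots

For $\lambda=\lambda_n\ge0$, let $\rho_{\tau,\lambda}(x)=\max_{\tau-1\le u\le\tau}(ux-\lambda u^2/2)$. This is the check function when $\lambda=0$. Otherwise its corner is rounded over an interval of length $\lambda$, and $0\le\rho_\tau-\rho_{\tau,\lambda}\le\lambda/2$. Define the profile loss

$$L(\mathbf x)=\min_{\mathbf a\in\mathbb R^K,\ \mathbf v\in\mathcal V_n}\sum_{k=1}^K\sum_{i=1}^nw_k\rho_{\tau_k,\lambda}(x_i-a_k-v_i),\qquad\mathbf x\in\mathbb R^n. \tag{2}$$

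Let $\hat{\boldsymbol\beta}_S$ be any minimizer of $L(\mathbf Y-\mathbb Z\Pi_S^T\boldsymbol\beta_S)$, and write $\hat{\boldsymbol\beta}$ for the full model. When $\lambda=0$, this is the WCQR estimator of Xu et al. (2014).

For an array $u=(u_{ik})$, put $\bar u_i=\sum_kw_ku_{ik}$. Let $\mathcal U$ be the set of arrays with $u_{ik}\in[\tau_k-1,\tau_k]$, $\sum_iu_{ik}=0$ for every $k$, and $\bar{\mathbf u}\perp\mathcal V_n$. The minimax theorem gives

$$L(\mathbf x)=\max_{u\in\mathcal U}\Big\{\bar{\mathbf u}^T\mathbf x-\frac\lambda2\sum_{i,k}w_ku_{ik}^2\Big\}. \tag{3}$$

The subdifferential $\partial L(\mathbf x)$ consists of the vectors $\bar{\mathbf u}$ given by the maximizers. Let $\boldsymbol\psi(\mathbf x)$ be its element of smallest norm, and put $\boldsymbol\psi=\boldsymbol\psi(\mathbf Y-\mathbb Z\boldsymbol\beta_0)$. This vector depends only on the $\mathbf X_i$ and $\varepsilon_i$.

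Define $\varphi(x)=\sum_kw_k\phi_{\tau_k}(x-\xi_k)$ and $\boldsymbol\varphi=(\varphi(\varepsilon_1),\dots,\varphi(\varepsilon_n))^T$. The first lemma says that all nearly optimal dual vectors are close to $\boldsymbol\varphi$ when $J_n\ll n$.

LEMMA 1. *Suppose that Conditions 1, 3 and 4 hold and $\lambda=0$.*

*(a) If $c_n=o(n)$, then $\|\bar{\mathbf u}-\boldsymbol\varphi\|_1=o_p(n)$ uniformly over $u\in\mathcal U$ with $\bar{\mathbf u}^T\boldsymbol\varepsilon\ge L(\boldsymbol\varepsilon)-c_n$.*

*(b) Let $\omega_n=(J_n/n)^{1/2}+J_n^{-r}$ and $M>0$. If $J_n\log J_n\ll n$, then $\|\boldsymbol\psi(\boldsymbol\varepsilon+\mathbf x)-\boldsymbol\varphi\|_1=O_p(n\omega_n)$ uniformly over $\|\mathbf x\|_\infty\le M\omega_n$.*

Let $b=\sum_kw_kg(\xi_k)$ and

$$\mathbf G_n=\frac1{bn^{1/2}}\sum_{i=1}^n\varphi(\varepsilon_i)\mathbf U_i,\qquad \sigma^2_{wcqr}=b^{-2}\sum_{k,l}w_kw_l\{\min(\tau_k,\tau_l)-\tau_k\tau_l\}.$$

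THEOREM 1. *Under Conditions 1–4 with $\lambda=0$, every submodel satisfies*

$$n^{1/2}(\hat{\boldsymbol\beta}_S-\Pi_S\boldsymbol\beta_*)=(\Pi_S\boldsymbol\Sigma\Pi_S^T)^{-1}\Pi_S(\mathbf G_n+\boldsymbol\Sigma\bar{\boldsymbol\delta})+o_p(1), \tag{4}$$

*and $\mathbf G_n\xrightarrow{d}N(0,\sigma^2_{wcqr}\boldsymbol\Sigma)$.*

Both results are proved in the Appendix. When $r=s$, the admissible range grows from $n^{1/(2r)}\ll J_n\ll n^{1/2}$ to $n^{1/(4r)}\ll J_n\ll n$. Since $s>1/2$, it always contains the rate $n^{1/(2r+1)}$.

### 3.1 Proportionally many knots

When $J_n$ is of order $n$, the dual vector itself takes over the role of $\boldsymbol\varphi$. Define

$$\mathbf T_n=\frac1{n^{1/2}}\sum_{i=1}^n\psi_i\mathbf U_i,\quad \mathbf A_n=\frac1n\sum_{i=1}^n\psi_i\ell(\varepsilon_i)\boldsymbol\Sigma(\mathbf X_i),\quad \mathbf V_n=\frac1n\sum_{i=1}^n\psi_i^2\boldsymbol\Sigma(\mathbf X_i). \tag{5}$$

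THEOREM 2. *Suppose that Conditions 1, 2, 5 and 6 hold and $\lambda_n\to0$. The choice $\lambda_n=0$ is allowed.*

*(a) With probability tending to one, the eigenvalues of $\mathbf A_n$ and $\mathbf V_n$ lie in a fixed compact subset of $(0,\infty)$. The vector $\mathbf V_n^{-1/2}\mathbf T_n$ is asymptotically $N(0,\mathbf I)$ and asymptotically independent of $(\mathbf A_n,\mathbf V_n)$. For every $S$, $\hat{\boldsymbol\beta}_S-\Pi_S\boldsymbol\beta_*=O_p(n^{-1/2})$.*

*(b) If either (i) $m=1$ and $\lambda_n=0$, or (ii) $n\lambda_n\to\infty$, then for every $S$,*

$$n^{1/2}(\hat{\boldsymbol\beta}_S-\Pi_S\boldsymbol\beta_*)=(\Pi_S\mathbf A_n\Pi_S^T)^{-1}\Pi_S(\mathbf T_n+\mathbf A_n\bar{\boldsymbol\delta})+o_p(1). \tag{6}$$

*(c) If $p=1$, then without (i) or (ii), and with $\Phi$ the standard normal distribution function,*

$$P\{n^{1/2}(\hat\beta-\beta_0)\le x\}-E\Phi(xA_nV_n^{-1/2})\to0\quad\text{for every }x.$$

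The smoothing in (ii) is slight. With $\lambda_n=n^{-1}\log n$, it changes a loss of order $n$ by at most $(\log n)/2$.

The next corollary shows that the upper limit in Condition 3 is sharp. Its inequality is a spline analogue of a bound of Donoho & Montanari (2016) for Gaussian designs.

COROLLARY 1. *In Theorem 2, suppose that $\boldsymbol\Sigma(\mathbf x)\equiv\boldsymbol\Sigma$. Then $\mathbf A_n^{-1}\mathbf V_n\mathbf A_n^{-1}=\sigma_n^2\boldsymbol\Sigma^{-1}$ for a scalar*

$$\sigma_n^2\ge\{(1-d_n/n)\mathcal I\}^{-1}-o_p(1).$$

*In particular, take Laplace errors, $K=1$, $\tau_1=1/2$, $\lambda=0$, and $m=1$ or $p=1$. Then (4) fails for $J_n=\lfloor\kappa n\rfloor$, for every $\kappa\in(0,1/m)$.*

### 3.2 Focused information criterion and model averaging

In this subsection and the next, assume the hypotheses of Theorem 1 or of Theorem 2(b). In the former case, set $(\mathbf T_n,\mathbf A_n,\mathbf V_n)=(b\mathbf G_n,b\boldsymbol\Sigma,b^2\sigma^2_{wcqr}\boldsymbol\Sigma)$, so that (6) holds in both.

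Let the focus $\mu(\boldsymbol\beta)$ be continuously differentiable near $\boldsymbol\beta_*$, with gradient $\mu_{\boldsymbol\beta}\ne0$ there. Put $\mu_{true}=\mu(\boldsymbol\beta_0)$ and $\hat\mu_S=\mu(\Pi_S^T\hat{\boldsymbol\beta}_S)$. For data-dependent weights $c(S)\ge0$ with sum one, define

$$\hat\mu=\sum_Sc(S)\hat\mu_S,\qquad\mathbf H_S=\Pi_S^T(\Pi_S\mathbf A_n\Pi_S^T)^{-1}\Pi_S,\qquad\mathbf Q=\sum_Sc(S)\mathbf H_S\mathbf A_n.$$

Let $\hat{\boldsymbol\delta}$ be $n^{1/2}\hat{\boldsymbol\beta}$ with its first block replaced by zero.

COROLLARY 2. *Under these hypotheses,*

$$\begin{aligned}n^{1/2}(\hat\mu_S-\mu_{true})&=\mu_{\boldsymbol\beta}^T\{\mathbf H_S\mathbf T_n+(\mathbf H_S\mathbf A_n-\mathbf I)\bar{\boldsymbol\delta}\}+o_p(1),\\ n^{1/2}(\hat\mu-\mu_{true})&=\mu_{\boldsymbol\beta}^T\{\mathbf A_n^{-1}\mathbf T_n+(\mathbf Q-\mathbf I)\hat{\boldsymbol\delta}\}+o_p(1).\end{aligned} \tag{7}$$

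Write $\boldsymbol\Omega_n=\mathbf A_n^{-1}\mathbf V_n\mathbf A_n^{-1}$ and $\mathbf k_S=(\mathbf H_S\mathbf A_n-\mathbf I)^T\mu_{\boldsymbol\beta}$. Applied to the first line of (7), the construction of Claeskens & Hjort (2003) gives the score

$$\mathrm{FIC}_S=\mu_{\boldsymbol\beta}^T\mathbf H_S\mathbf V_n\mathbf H_S\mu_{\boldsymbol\beta}+(\mathbf k_S^T\hat{\boldsymbol\delta})^2-\mathbf k_S^T\boldsymbol\Omega_n\mathbf k_S.$$

### 3.3 Variance estimation

We estimate $\mathbf A_n$ by differencing the profile loss, as Murphy & van der Vaart (1999) did for profile likelihoods. No density estimate is needed. With $\mathbf e_j$ the coordinate vectors and $\hat L(\mathbf t)=L\{\mathbf Y-\mathbb Z(\hat{\boldsymbol\beta}+n^{-1/2}\mathbf t)\}$, put

$$\hat A_{jl}=\hat L(\mathbf e_j+\mathbf e_l)-\hat L(\mathbf e_j)-\hat L(\mathbf e_l)+\hat L(\mathbf 0),\qquad \hat{\mathbf V}=\frac1n\sum_{i=1}^n\hat\psi_i^2\hat{\mathbf U}_i\hat{\mathbf U}_i^T.$$

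Here $\hat{\boldsymbol\psi}$ is any element of $\partial L(\mathbf Y-\mathbb Z\hat{\boldsymbol\beta})$. The $\hat{\mathbf U}_i$ are least squares residuals of $\mathbf Z_i$ on additive splines with $J_n'$ knots, where $1\ll J_n'\ll n$. Obtain $\hat{\mathbf Q}$, $\hat{\boldsymbol\Omega}$ and $\hat\mu_{\boldsymbol\beta}$ by substituting $\hat{\mathbf A}$, $\hat{\mathbf V}$ and $\hat{\boldsymbol\beta}$.

COROLLARY 3. *Under the hypotheses of Theorem 1 or Theorem 2(b), $\hat{\mathbf A}-\mathbf A_n=o_p(1)$ and $\hat{\mathbf V}-\mathbf V_n=o_p(1)$. The interval*

$$\hat\mu-n^{-1/2}\hat\mu_{\boldsymbol\beta}^T(\hat{\mathbf Q}-\mathbf I)\hat{\boldsymbol\delta}\ \pm\ n^{-1/2}\Phi^{-1}(1-\alpha/2)(\hat\mu_{\boldsymbol\beta}^T\hat{\boldsymbol\Omega}\hat\mu_{\boldsymbol\beta})^{1/2}$$

*covers $\mu_{true}$ with probability tending to $1-\alpha$.*

The recentering is that of Hjort & Claeskens (2003). As in fixed dimension (Kabaila & Leeb, 2006), it makes the interval asymptotically equivalent to the full-model interval.

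## 4 Concluding remarks

Under Conditions 1–4, the classical limit theory of WCQR holds as long as the number of knots is a vanishing fraction of the sample size. At a positive fraction the root-$n$ rate survives under Conditions 5 and 6, but the variance can be larger. Corollary 3 gives one interval that is valid wherever (4) or (6) has been proved.

One case is incomplete. For the unsmoothed estimator with $m\ge2$ and $J_n$ of order $n$, we prove root-$n$ consistency, and a mixed normal approximation when $p=1$, but not the expansion (6). It would follow from the stability property (A.3). Our proofs also rely on the additivity of $\Gamma$ and on the independence of errors and covariates. We have not studied finite-sample performance.

## References

Arellano, M., Higgins, A., and Weidner, M. (2026), "Quantile methods in large panels with fixed effects," arXiv:2610.38665.

Bellec, P. C., Shen, Y., and Zhang, C.-H. (2022), "Asymptotic normality of robust M-estimators with convex penalty," *Electron. J. Statist.*, 16, 5591–5622.

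Belloni, A., Chernozhukov, V., Chetverikov, D., and Fernández-Val, I. (2019), "Conditional quantile processes based on series or many regressors," *J. Econometrics*, 213, 4–29.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Cattaneo, M. D., Feng, Y., and Shigida, B. (2025), "Uniform estimation and inference for nonparametric partitioning-based M-estimators," arXiv:2409.05715.

Cattaneo, M. D., Jansson, M., and Newey, W. K. (2018), "Alternative asymptotics and the partially linear model with many regressors," *Economet. Theory*, 34, 277–301.

Chao, S.-K., Volgushev, S., and Cheng, G. (2017), "Quantile processes for semi and nonparametric regression," *Electron. J. Statist.*, 11, 3272–3331.

Chiang, H. D., Galvao, A. F., Wei, C.-M., and Wu, W. B. (2026), "Two-way fixed-effects panel quantile regression," arXiv:2611.35144.

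Chiang, H. D., and Wu, W. B. (2026), "Bias correction and inference for panel quantile regression," arXiv:2610.36443.

Claeskens, G., and Hjort, N. L. (2003), "The focused information criterion (with discussion)," *J. Amer. Statist. Assoc.*, 98, 900–945.

DeVore, R. A., and Lorentz, G. G. (1993), *Constructive Approximation*, Berlin: Springer.

Donald, S. G., and Newey, W. K. (1994), "Series estimation of semilinear models," *J. Mult. Anal.*, 50, 30–40.

Donoho, D., and Montanari, A. (2016), "High dimensional robust M-estimation: asymptotic variance via approximate message passing," *Probab. Theory Related Fields*, 166, 935–969.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013), "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci. USA*, 110, 14557–14562.

Gutenbrunner, C., and Jurečková, J. (1992), "Regression rank scores and regression quantiles," *Ann. Statist.*, 20, 305–330.

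Hjort, N. L., and Claeskens, G. (2003), "Frequentist model average estimators," *J. Amer. Statist. Assoc.*, 98, 879–899.

Hjort, N. L., and Pollard, D. (1993), "Asymptotics for minimisers of convex processes," arXiv:1107.3806.

Jurečková, J. (1969), "Asymptotic linearity of a rank statistic in regression parameter," *Ann. Math. Statist.*, 40, 1889–1900.

Kabaila, P., and Leeb, H. (2006), "On the large-sample minimal coverage probability of confidence intervals after model selection," *J. Amer. Statist. Assoc.*, 101, 619–629.

Lei, L., Bickel, P. J., and El Karoui, N. (2018), "Asymptotics for high dimensional regression M-estimates: fixed design results," *Probab. Theory Related Fields*, 172, 983–1079.

Murphy, S. A., and van der Vaart, A. W. (1999), "Observed information in semi-parametric models," *Bernoulli*, 5, 381–412.

Rockafellar, R. T. (1969), "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, Chapel Hill: University of North Carolina Press, 104–127.

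Schumaker, L. L. (1981), *Spline Functions: Basic Theory*, New York: Wiley.

Sherwood, B., and Wang, L. (2016), "Partially linear additive quantile regression in ultra-high dimension," *Ann. Statist.*, 44, 288–317.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Xu, G., Wang, S., and Huang, J. Z. (2014), "Focused information criterion and model averaging based on weighted composite quantile regression," *Scand. J. Statist.*, 41, 365–381.

Zou, H., and Yuan, M. (2008), "Composite quantile regression and the oracle model selection theory," *Ann. Statist.*, 36, 1108–1126.

## Appendix: Technical proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$. The function $\sum_jf_j$ and the entries of $\Gamma$ are within uniform distance $CJ_n^{-r}$ and $CJ_n^{-s}$ of $\mathcal G_n$, respectively (Schumaker, 1981). Let $\mathbf R\in\mathbb R^n$ and $\mathbf R_\Gamma\in\mathbb R^{n\times p}$ hold the approximation errors at the design points. Put

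$$\mathbf y=\boldsymbol\varepsilon+\mathbf R,\qquad\boldsymbol\zeta(\mathbf t)=-n^{-1/2}\mathbb U\mathbf t,\qquad\mathbf z(\mathbf t)=-n^{-1/2}\mathbf R_\Gamma\mathbf t.$$

Since $L$ is invariant under translation by $\mathcal V_n$, we have $\boldsymbol\psi=\boldsymbol\psi(\mathbf y)$ and

$$\Lambda_n(\mathbf t):=L\{\mathbf Y-\mathbb Z(\boldsymbol\beta_0+n^{-1/2}\mathbf t)\}-L(\mathbf Y-\mathbb Z\boldsymbol\beta_0)=L\{\mathbf y+\boldsymbol\zeta(\mathbf t)+\mathbf z(\mathbf t)\}-L(\mathbf y).$$

Both expansions will be deduced from

$$\Lambda_n(\mathbf t)=-\mathbf t^T\mathbf T_n+\tfrac12\mathbf t^T\mathbf A_n\mathbf t+o_p(1)\quad\text{for each }\mathbf t, \tag{A.1}$$

where $\mathbf T_n$ and $\mathbf A_n$ are tight and the eigenvalues of $\mathbf A_n$ exceed some $c>0$ with probability tending to one. Indeed, pointwise tight convex functions have tight Lipschitz constants on compact sets, so (A.1) is uniform on compact sets. Submodel $S$ corresponds to $\mathbf t=\Pi_S^T\boldsymbol\theta-\bar{\boldsymbol\delta}$, where $\boldsymbol\theta=n^{1/2}(\boldsymbol\beta_S-\Pi_S\boldsymbol\beta_*)$. The quadratic is minimized at the leading term of (6), and exceeds its minimum by at least $c\eta^2/2$ at distance $\eta$. By convexity, all minimizers of $\Lambda_n$ in the submodel lie within $\eta$ of that term with probability tending to one. This is the argument of Hjort & Pollard (1993).

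The function $D(\mathbf x)=L(\mathbf y+\mathbf x)-L(\mathbf y)-\boldsymbol\psi^T\mathbf x$ is convex. Subgradient inequalities give

$$0\le D(\mathbf x)\le(\boldsymbol\psi'-\boldsymbol\psi)^T\mathbf x\le D(2\mathbf x)\quad\text{for }\boldsymbol\psi'\in\partial L(\mathbf y+\mathbf x). \tag{A.2}$$

We call the dual solution *stable* if, for every $M$,

$$\sup\{\|\boldsymbol\psi'-\boldsymbol\psi\|_1:\mathbf x\in\mathbb R^n,\ \boldsymbol\psi'\in\partial L(\mathbf y+\mathbf x),\ (\boldsymbol\psi'-\boldsymbol\psi)^T\mathbf x\le M\}=o_p(n). \tag{A.3}$$

When $\lambda=0$, (3) gives $(\boldsymbol\psi'-\boldsymbol\psi)^T(\mathbf y+\mathbf x)\ge0$. Every $\boldsymbol\psi'$ in (A.3) then satisfies

$$(\boldsymbol\psi-\boldsymbol\psi')^T\mathbf y\le M. \tag{A.4}$$

All coordinates of $\boldsymbol\varphi$ and of the vectors $\bar{\mathbf u}$ lie in one interval of length one that contains zero. Thus $L$ is 1-Lipschitz for $\|\cdot\|_1$. As a function of one coordinate, its second derivative is a measure of mass at most one.

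We also use the following fact, which follows by truncation. If the $\alpha_i$ have a fixed integrable law and $|c_{ni}|\le C$, then

$$n^{-1}\sum_i|c_{ni}|=o_p(1)\quad\text{implies}\quad n^{-1}\sum_iE|\alpha_ic_{ni}|\to0. \tag{A.5}$$

*Proof of Lemma 1.* Let $\mathcal E_n=\sum_{i,k}w_k\rho_{\tau_k}(\varepsilon_i-\xi_k)-L(\boldsymbol\varepsilon)\ge0$. We first show that

$$\mathcal E_n=O_p(J_n)\ \text{ if }J_n\log J_n\ll n,\qquad\mathcal E_n=o_p(n)\ \text{ if }E|\varepsilon|<\infty. \tag{A.6}$$

Minimizing separately for each level can only lower the loss. It therefore suffices to fix $k$, put $\rho=\rho_{\tau_k}$ and $e_i=\varepsilon_i-\xi_k$, and bound $\sup_{v\in\mathcal G_n}\{-M_n(v)\}$, where

$$M_n(v)=\sum_i[\rho\{e_i-v(\mathbf X_i)\}-\rho(e_i)].$$

Suppose first that $J_n\log J_n\ll n$. Let $H(x)=\int_0^{|x|}\min(u,1)\,du$, which is convex and satisfies $H(2x)\le4H(x)$. Since $E\{\rho(e_1-x)-\rho(e_1)\}=\int_0^x\{G(\xi_k+u)-\tau_k\}du\ge cH(x)$, Condition 1 gives $EM_n(v)\ge cn\int H(v)$.

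Write $v=\sum_jv_j$ with $\int v_j=0$ for $j\ge2$. Integrating out coordinates and using Jensen's inequality and the doubling bound gives $\int H(v_j)\le C\int H(v)$. Let $\gamma_{jl}$ be the coefficient of the B-spline $b_{jl}$ in $v_j$. Its absolute value is at most $C$ times the average of $|v_j|$ over the support of $b_{jl}$ (DeVore & Lorentz, 1993, Chapter 5, Section 4). A second use of Jensen's inequality yields

$$\sum_{j,l}H(\gamma_{jl})\le C(J_n/n)EM_n(v).$$

For $B>0$, consider the compact convex set $\mathcal K=\{v:EM_n(v)\le B\}$. For $v\in\mathcal K$, split $\boldsymbol\gamma=\boldsymbol\gamma'+\boldsymbol\gamma''$ into the entries of modulus at most one and the rest. Then $\|\boldsymbol\gamma'\|_2^2+\|\boldsymbol\gamma''\|_1\le CBJ_n/n$.

With independent random signs $\sigma_i$, put $\Xi_{jl}=\sum_i\sigma_ib_{jl}(X_{ji})$. We have $0\le b_{jl}\le1$ and $Eb_{jl}^2\le C/J_n$. Hence $E\|\Xi\|_2\le Cn^{1/2}$, and Bernstein's inequality gives $E\|\Xi\|_\infty\le C\{(n\log J_n/J_n)^{1/2}+\log J_n\}=o(n/J_n)$. By symmetrization and contraction,

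$$E\sup_{\mathcal K}|M_n-EM_n|\le4E\sup_{\mathcal K}|\boldsymbol\gamma^T\Xi|\le C(BJ_n)^{1/2}+o(1)B.$$

If the supremum on the left is below $B$, then $M_n>-B$ on $\mathcal K$ and $M_n>0$ on its boundary. By convexity, $M_n>0$ outside $\mathcal K$. Thus $P\{\sup(-M_n)>B\}\le C(J_n/B)^{1/2}+o(1)$, which proves the first half of (A.6).

Suppose next that $E|\varepsilon|<\infty$, and put $\rho^B=\min(\rho,B)$. This is a sum of two bounded monotone functions. The functions $\rho^B\{e-v(\mathbf x)\}$ are therefore sums from two VC-subgraph classes of index $O(J_n)$. Their centered sums over the sample are uniformly $O_p\{B(nJ_n)^{1/2}\}$ (van der Vaart & Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). So, for fixed $B$,

$$n^{-1}\sup(-M_n)\le E\rho(e_1)-\inf_xE\rho^B(e_1-x)+o_p(1).$$

As $B\to\infty$, the infimum tends to $\min_xE\rho(e_1-x)=E\rho(e_1)$. To see this, apply Fatou's lemma along near-minimizers that converge in $[-\infty,\infty]$. This proves (A.6).

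For $u\in\mathcal U$, the constraints $\sum_iu_{ik}=0$ give

$$\mathcal E_n+L(\boldsymbol\varepsilon)-\bar{\mathbf u}^T\boldsymbol\varepsilon=\sum_{i,k}w_k|\phi_{\tau_k}(\varepsilon_i-\xi_k)-u_{ik}|\,|\varepsilon_i-\xi_k|.$$

Let $N(h)$ count the errors within $h$ of some $\xi_k$, so that $EN(h)\le Cnh$. Then

$$\|\bar{\mathbf u}-\boldsymbol\varphi\|_1\le N(h)+\{\mathcal E_n+L(\boldsymbol\varepsilon)-\bar{\mathbf u}^T\boldsymbol\varepsilon\}/h. \tag{A.7}$$

Part (a) follows by letting $n\to\infty$ and then $h\to0$.

For (b), put $\boldsymbol\psi^0=\boldsymbol\psi(\boldsymbol\varepsilon)$ and $\boldsymbol\psi'=\boldsymbol\psi(\boldsymbol\varepsilon+\mathbf x)$. By (3),

$$L(\boldsymbol\varepsilon)-\boldsymbol\psi'^T\boldsymbol\varepsilon\le(\boldsymbol\psi'-\boldsymbol\psi^0)^T\mathbf x\le\|\mathbf x\|_1. \tag{A.8}$$

Take $h=2M\omega_n$ and $B_n=N(h)+\mathcal E_n/h=O_p(n\omega_n)$. By (A.7), $\|\boldsymbol\psi^0-\boldsymbol\varphi\|_1\le B_n$. By (A.7) and the first inequality of (A.8), $\|\boldsymbol\psi'-\boldsymbol\varphi\|_1\le B_n+(\|\boldsymbol\psi'-\boldsymbol\varphi\|_1+B_n)/2$. Hence $\|\boldsymbol\psi'-\boldsymbol\varphi\|_1\le3B_n$. □

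To cover errors without finite Fisher information, we isolate a smooth part of $g$. Fix $g_1$ with $0\le g_1\le g$ such that $g_1^{1/2}$ is locally absolutely continuous with square integrable derivative. Independently for each observation, draw a label $\chi_i\in\{0,1\}$ that equals one with probability $g_1(\varepsilon_i)/g(\varepsilon_i)$.

Put $\ell_i=-\chi_i(g_1'/g_1)(\varepsilon_i)$ and $\zeta_i'(\mathbf t)=\chi_i\zeta_i(\mathbf t)$, and let $\mathcal F_n$ be generated by all $(\mathbf X_i,\varepsilon_i,\chi_i)$. Define $\tilde{\mathbf T}_n,\tilde{\mathbf A}_n,\tilde{\mathbf V}_n$ by (5), with $\chi_i\psi_i$ in place of $\psi_i$ and $\ell_i$ in place of $\ell(\varepsilon_i)$. Let $\tilde{\mathbf T}_n(\mathbf t)$ and $\tilde{\mathbf A}_n(\mathbf t)$ be the same statistics computed from the *shifted sample*, in which $\boldsymbol\varepsilon$ is replaced by $\boldsymbol\varepsilon+\boldsymbol\zeta'(\mathbf t)$. Under Condition 6 we take $g_1=g$ and drop the tildes.

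LEMMA A.1. *Assume Condition 2 and fix $\mathbf t$.*

*(a) The law of the shifted sample is contiguous to that of the original sample.*

*(b) For every $\mathbf h$, $E\{\exp(\mathrm i\mathbf h^T\tilde{\mathbf T}_n)|\mathcal F_n\}=\exp(-\mathbf h^T\tilde{\mathbf V}_n\mathbf h/2)+o_p(1)$.*

*(c) The pair $(\tilde{\mathbf A}_n,\tilde{\mathbf V}_n)$ is tight. Along any subsequence on which it converges in law to $(\mathbf A,\mathbf V)$,*

$$(\tilde{\mathbf T}_n(\mathbf t),\tilde{\mathbf A}_n(\mathbf t))\xrightarrow{d}(\mathbf V^{1/2}\mathbf N-\mathbf A\mathbf t,\mathbf A),$$

*where $\mathbf N\sim N(0,\mathbf I)$ is independent of $(\mathbf A,\mathbf V)$.*

*Proof.* Put $W_i=\chi_i\mathbf U_i^T\mathbf t$, and consider the law of $(\mathbf X,\mathbf U,\chi,\varepsilon-\theta W)$. On $\{\chi=0\}$ it does not depend on $\theta$. On $\{\chi=1\}$ its last coordinate has conditional subdensity $g_1(\cdot+\theta W)$. Translation of $g_1^{1/2}$ is differentiable in $L_2$, and $EW^2<\infty$. By dominated convergence, the family is differentiable in quadratic mean at zero, with score $-W_i\ell_i$ for observation $i$.

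By van der Vaart (1998, Theorem 7.2), the log likelihood ratio of the shifted sample is $-\Delta_n-\iota/2+o_p(1)$, where $\Delta_n=n^{-1/2}\sum_iW_i\ell_i$ and $\iota=EW_1^2\ell_1^2$. This gives (a).

The law of large numbers and $|\psi_i|\le1$ give tightness. Given $\mathcal F_n$, the pair $(\tilde{\mathbf T}_n,\Delta_n)$ is a sum of independent centered vectors. Its variances are $\tilde{\mathbf V}_n$ and $\iota+o_p(1)$, and its covariance is $\tilde{\mathbf A}_n\mathbf t$. The Lindeberg condition holds in probability because $E\{\|\mathbf U_1\|^2(1+\ell_1^2)\}<\infty$. This proves (b).

It also shows that, along the subsequence, $(\tilde{\mathbf T}_n,\Delta_n,\tilde{\mathbf A}_n,\tilde{\mathbf V}_n)$ converges to $(\mathbf T,\Delta,\mathbf A,\mathbf V)$, where $(\mathbf T,\Delta)$ is conditionally Gaussian with these moments. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit for the shifted sample is this law reweighted by $\exp(-\Delta-\iota/2)$. The weight has conditional mean one given $(\mathbf A,\mathbf V)$, and it moves the conditional mean of $\mathbf T$ to $-\mathbf A\mathbf t$. □

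LEMMA A.2. *Under Condition 2 and (A.3), $D\{\boldsymbol\zeta'(\mathbf t)\}=\mathbf t^T\tilde{\mathbf A}_n\mathbf t/2+o_p(1)$ for every $\mathbf t$.*

*Proof.* For $x\in\mathbb R$, put

$$D_n(x)=D\{\boldsymbol\zeta'(x\mathbf t)\},\qquad\boldsymbol\psi^x=\boldsymbol\psi\{\mathbf y+\boldsymbol\zeta'(x\mathbf t)\},\qquad s_n(x)=\mathbf t^T\tilde{\mathbf T}_n(x\mathbf t).$$

Then $s_n(0)-s_n(x)$ is a subgradient of $D_n$ at $x$. By Lemma A.1,

$$(\boldsymbol\psi^x-\boldsymbol\psi)^T\boldsymbol\zeta'(x\mathbf t)=x\{s_n(0)-s_n(x)\}=O_p(1).$$

Hence $D_n(x)=O_p(1)$ by (A.2), and $\|\boldsymbol\psi^x-\boldsymbol\psi\|_1=o_p(n)$ by (A.3).

It follows that $\tilde{\mathbf A}_n(x\mathbf t)-\tilde{\mathbf A}_n=o_p(1)$. With a bounded Lipschitz function in place of $-g_1'/g_1$, this is immediate from (A.5). Such functions are dense in $L_1(g_1)$. The error made by the replacement is bounded by a sample average that converges in probability to an arbitrarily small constant. By contiguity, it has the same limit in the shifted sample.

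Given $\mathcal F_n$, $D_n(x)$ is a convex function of the independent variables $W_i$, with subgradient $-xn^{-1/2}(\boldsymbol\psi^x-\boldsymbol\psi)$. The Efron–Stein inequality bounds its variance by $\sum_iE\{D_n(x)-D_n^{(i)}(x)\}_+^2$, where $D_n^{(i)}$ uses an independent copy of $W_i$ (Boucheron et al., 2013, Theorem 3.1). By convexity and (A.5),

$$E\,\mathrm{var}\{D_n(x)|\mathcal F_n\}\le\frac{x^2}n\sum_iE[\{W_i^2+\mathbf t^T\boldsymbol\Sigma(\mathbf X_i)\mathbf t\}(\psi_i^x-\psi_i)^2]\to0.$$

Thus $\bar D_n(x)=E\{D_n(x)|\mathcal F_n\}$ satisfies $D_n(x)-\bar D_n(x)=o_p(1)$. Both processes are convex and pointwise tight, hence tight for locally uniform convergence.

From any subsequence, extract a further one along which $(\tilde{\mathbf A}_n,\tilde{\mathbf V}_n,\bar D_n)\xrightarrow{d}(\mathbf A,\mathbf V,\bar D)$. Put $a=\mathbf t^T\mathbf A\mathbf t$ and $v=\mathbf t^T\mathbf V\mathbf t\le\mathbf t^T\boldsymbol\Sigma\mathbf t$. The triple is $\mathcal F_n$-measurable. By Lemma A.1(b), $s_n(0)$ converges jointly with it to $v^{1/2}N$, where $N$ is standard normal and independent of $(\mathbf A,\mathbf V,\bar D)$.

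By Fubini's theorem, for almost every $x$ the convex function $\bar D$ is almost surely differentiable at $x$. Fix such an $x$. Bounding the subgradient $s_n(0)-s_n(x)$ between difference quotients of $D_n$ shows that

$$s_n(x)+x\mathbf t^T\tilde{\mathbf A}_n(x\mathbf t)\mathbf t\xrightarrow{d}v^{1/2}N+\{xa-\bar D'(x)\}.$$

By Lemma A.1(c), the same sequence converges in law to $v^{1/2}N$. Equating the second moments of the two limits gives

$$Ev+E\{xa-\bar D'(x)\}^2=Ev.$$

So $\bar D'(x)=xa$ almost surely, for almost every $x$. Since $\bar D(0)=0$, we get $\bar D(1)=a/2$. Therefore $D_n(1)-\mathbf t^T\tilde{\mathbf A}_n\mathbf t/2\to0$ in probability along the extracted subsequence, and hence along the whole sequence. □

For Theorem 1 we choose $g_1$ as follows. Fix $0<\eta<\min\{1,\min_kg(\xi_k)\}$. Take $h>0$ such that the intervals $[\xi_k-3h,\xi_k+3h]$ are disjoint and $|g-g(\xi_k)|\le\eta/2$ on the $k$th one. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to one on $[-2,2]$ and to zero outside $(-3,3)$. Set

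$$g_1(x)=\sum_k\{g(\xi_k)-\eta/2\}\,\vartheta^2\{(x-\xi_k)/h\}.$$

Then $0\le g_1\le g$, and $g-g_1\le\eta$ within $2h$ of each $\xi_k$. Put $\boldsymbol\zeta''=\boldsymbol\zeta-\boldsymbol\zeta'$.

LEMMA A.3. *Under the hypotheses of Theorem 1, $\limsup_nED\{\boldsymbol\zeta''(\mathbf t)\}\le\eta\,\mathbf t^T\boldsymbol\Sigma\mathbf t/2$ for every $\mathbf t$.*

*Proof.* We change one coordinate at a time, as in Lindeberg's method. Let $\mathbf y^{(j)}$ be $\mathbf y$ with $\zeta_i''$ added to the coordinates $i\le j$. Let $F_j(x)$ be $L$ evaluated at $\mathbf y^{(j-1)}$ with its $j$th coordinate set to $R_j+x$, and put $\nu_j=dF_j'$.

Given the design and $F_j$, the variable $\zeta_j$ is centered and independent of $(\varepsilon_j,\chi_j)$. Also $E\boldsymbol\psi^T\boldsymbol\zeta''=0$. Therefore

$$ED(\boldsymbol\zeta'')=\sum_jE[(1-\chi_j)\{F_j(\varepsilon_j+\zeta_j)-F_j(\varepsilon_j)-\zeta_jF_j'(\varepsilon_j)\}].$$

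The expression in braces is the integral of $|\varepsilon_j+\zeta_j-x|$ against $\nu_j(dx)$ over the segment from $\varepsilon_j$ to $\varepsilon_j+\zeta_j$. On $\{\chi_j=0\}$, the error has subdensity $g-g_1$. Let $\mathcal O$ be the set of points farther than $h$ from every $\xi_k$. Integrating over $\varepsilon_j$ first gives

$$ED(\boldsymbol\zeta'')\le\tfrac12\sum_jE\big[\zeta_j^2\{\eta+\|g\|_\infty I(|\zeta_j|>h)+\|g\|_\infty\nu_j(\mathcal O)\}\big].$$

By (A.5), it remains to show that $n^{-1}\sum_jE\nu_j(\mathcal O)\to0$.

The measure $\nu_j$ has mass at most one, and the jumps of $\varphi$ sum to one. So, for almost every $x\in(0,h)$,

$$\nu_j(\mathcal O)\le1-\sum_k\{F_j'(\xi_k+x)-F_j'(\xi_k-x)\}\le\sum_k\sum_\pm|(F_j'-\varphi)(\xi_k\pm x)|.$$

Average over $x$ and use the lower bound on $g$ near the $\xi_k$. This gives $E\nu_j(\mathcal O)\le CE|\psi_j(\mathbf y^{(j-1)})-\varphi(\varepsilon_j)|$. Observations $j,\dots,n$ enter $\mathbf y^{(j-1)}$ exchangeably, so

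$$E\nu_j(\mathcal O)\le\min\Big\{1,\frac{C\,E\|\boldsymbol\psi(\mathbf y^{(j-1)})-\boldsymbol\varphi\|_1}{n-j+1}\Big\}.$$

Finally, $\max_j\|\mathbf y^{(j)}-\boldsymbol\varepsilon\|_1\le CnJ_n^{-r}+O_p(n^{1/2})$. By (A.8), Lemma 1(a) and bounded convergence, the numerator is $o(n)$ uniformly in $j$. The average over $j$ therefore tends to zero. □

*Proof of Theorem 1.* Fix $\mathbf t$. By (A.4) and (A.8), every $\boldsymbol\psi'$ in (A.3), including $\boldsymbol\psi$, satisfies $\boldsymbol\psi'^T\boldsymbol\varepsilon\ge L(\boldsymbol\varepsilon)-M-2\|\mathbf R\|_1$. Lemma 1(a) thus gives both $\|\boldsymbol\psi-\boldsymbol\varphi\|_1=o_p(n)$ and (A.3). Computing the conditional variance and using (A.5), we obtain

$$\boldsymbol\psi^T\boldsymbol\zeta=\boldsymbol\varphi^T\boldsymbol\zeta+o_p(1)=-b\,\mathbf t^T\mathbf G_n+o_p(1). \tag{A.9}$$

By (A.5) and the law of large numbers, $\tilde{\mathbf A}_n$ converges in probability to $-\boldsymbol\Sigma\int\varphi g_1'=(b-\eta/2)\boldsymbol\Sigma$.

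Next we show that, for every real $a$,

$$\boldsymbol\psi^T\mathbf z=o_p(1),\qquad D(a\mathbf z)=o_p(1). \tag{A.10}$$

By passing to subsequences, we may assume that $J_n\log J_n\ge cn$ or that $J_n\log J_n\ll n$. In the first case $\|\mathbf z\|_1\le Cn^{1/2}J_n^{-s}\to0$, which suffices. In the second case, Lemma 1(b) and (A.2) show that $(\boldsymbol\psi-\boldsymbol\varphi)^T\mathbf z$ and $D(a\mathbf z)$ are both

$$O_p(n\omega_n\|\mathbf z\|_\infty)=O_p(J_n^{1/2-s}+n^{1/2}J_n^{-r-s})=o_p(1).$$

Also $E(\boldsymbol\varphi^T\mathbf z)^2\le CJ_n^{-2s}$. This proves (A.10).

Put $\mathbf x=\boldsymbol\zeta''+\mathbf z$ and $\theta=1-\eta^{1/2}$. Since $\boldsymbol\zeta+\mathbf z=\boldsymbol\zeta'+\mathbf x$, convexity gives

$$\frac{D(\theta\boldsymbol\zeta')}\theta-\frac{1-\theta}\theta D\Big(\frac{-\theta\mathbf x}{1-\theta}\Big)\le D(\boldsymbol\zeta+\mathbf z)\le\theta D\Big(\frac{\boldsymbol\zeta'}\theta\Big)+(1-\theta)D\Big(\frac{\mathbf x}{1-\theta}\Big).$$

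By Lemma A.2, the first terms of the two bounds converge in probability to $\theta^{\pm1}(b-\eta/2)\mathbf t^T\boldsymbol\Sigma\mathbf t/2$. For the terms in $\mathbf x$, use $2D(a\mathbf x)\le D(2a\boldsymbol\zeta'')+D(2a\mathbf z)$. By Lemma A.3 and (A.10), each is bounded in absolute value by $o_p(1)$ plus a nonnegative variable whose mean has upper limit at most $\eta^{1/2}\mathbf t^T\boldsymbol\Sigma\mathbf t$.

The middle term does not depend on $\eta$. Letting $\eta\to0$ gives $D(\boldsymbol\zeta+\mathbf z)=b\,\mathbf t^T\boldsymbol\Sigma\mathbf t/2+o_p(1)$. With (A.9) and (A.10), this is (A.1) for $\mathbf T_n=b\mathbf G_n$ and $\mathbf A_n=b\boldsymbol\Sigma$, and (4) follows. The central limit theorem gives the law of $\mathbf G_n$. □

LEMMA A.4. *Under the hypotheses of Theorem 2, the eigenvalues of $\mathbf A_n$ and $\mathbf V_n$ lie in some $[c,C]\subset(0,\infty)$ with probability tending to one.*

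*Proof.* Condition on a design with $d_n\le(1-c_0)n$. Some $\|\cdot\|_1$-closest point of $\mathcal V_n$ to $\mathbf y$ is a basic solution, that is, the unique $\mathbf v_{\mathcal B}\in\mathcal V_n$ that agrees with $\mathbf y$ on a set $\mathcal B$ of $d_n$ indices. For fixed $\mathcal B$, the other errors are independent of $\mathbf v_{\mathcal B}$. Hence, for a large constant $\theta$,

$$E\exp(-\theta\|\mathbf y-\mathbf v_{\mathcal B}\|_1)\le(2\|g\|_\infty/\theta)^{c_0n}\le8^{-n}.$$

A union bound gives $P(\min_{\mathbf v\in\mathcal V_n}\|\mathbf y-\mathbf v\|_1\le n/\theta)\le(2e/8)^n$.

By (2) and (3), $\boldsymbol\psi^T\mathbf y\ge L(\mathbf y)\ge c\min_{\mathbf v}\|\mathbf y-\mathbf v\|_1-n\lambda/2$. Put $\bar\varepsilon_i=\varepsilon_i-E\varepsilon$. Since $\sum_i\psi_i=0$ and $\|\mathbf R\|_\infty\to0$, there is $c_1>0$ such that

$$P(\boldsymbol\psi^T\bar{\boldsymbol\varepsilon}\ge c_1n)\to1. \tag{A.11}$$

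The function $\omega(x)=E\{\bar\varepsilon I(\varepsilon>x)\}$ is bounded and vanishes at $\pm\infty$, while $g$ is positive and continuous. We can therefore choose $c_2>0$ such that $c_0g-c_2\omega\ge-c_1c_2/2$ everywhere. For a unit vector $\mathbf t$, put

$$\kappa_i=\mathbf t^T\boldsymbol\Sigma(\mathbf X_i)\mathbf t\,\ell(\varepsilon_i)-c_2\bar\varepsilon_i.$$

Since $E\{\ell(\varepsilon)I(\varepsilon>x)\}=g(x)$, we have $E(\kappa_i|\mathbf X_i)=0$ and $E\{\kappa_iI(\varepsilon_i>x)|\mathbf X_i\}\ge-c_1c_2/2$.

For $\theta>0$, convexity gives $\theta\boldsymbol\psi^T\boldsymbol\kappa\ge L(\mathbf y)-L(\mathbf y-\theta\boldsymbol\kappa)$. Each term on the right is within $o_p(n)$ of its mean given the design. This follows by truncating the independent integrable coordinates and using the Lipschitz property with the Efron–Stein inequality.

To bound the conditional mean of the difference, change one coordinate at a time. The linear part of step $i$ has mean zero. The rest is the integral of

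$$(\varepsilon_i-x)_+-(\varepsilon_i-\theta\kappa_i-x)_+\ge\theta\kappa_iI(\varepsilon_i>x)-\theta|\kappa_i|I(|\varepsilon_i-x|\le\theta|\kappa_i|)$$

against a measure in $x$ that has mass at most one and does not depend on $\varepsilon_i$. Therefore, for every $B>0$,

$$n^{-1}\boldsymbol\psi^T\boldsymbol\kappa\ge-c_1c_2/2-E\{|\kappa_1|I(|\kappa_1|>B)\}-2\|g\|_\infty\theta B^2-o_p(1).$$

Take $B$ large and then $\theta$ small. With (A.11), this gives $\mathbf t^T\mathbf A_n\mathbf t\ge c_1c_2/2-o_p(1)$.

The upper bounds on $\mathbf A_n$ and $\mathbf V_n$ follow from the law of large numbers. A finite net of unit vectors then gives the lower bound for $\mathbf A_n$. That for $\mathbf V_n$ follows from $(\mathbf t^T\mathbf A_n\mathbf t)^2\le(\mathbf t^T\mathbf V_n\mathbf t)\,n^{-1}\sum_i\|\boldsymbol\Sigma(\mathbf X_i)\|\ell^2(\varepsilon_i)$. □

LEMMA A.5. *Under the hypotheses of Theorem 2(b), (A.3) holds.*

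*Proof.* Let $u$ and $u'$ be maximizers in (3) that give $\boldsymbol\psi$ and $\boldsymbol\psi'$.

In case (ii), adding their first-order optimality inequalities gives

$$M\ge(\boldsymbol\psi'-\boldsymbol\psi)^T\mathbf x\ge\lambda\sum_{i,k}w_k(u_{ik}'-u_{ik})^2\ge\lambda\|\boldsymbol\psi'-\boldsymbol\psi\|_2^2.$$

Hence $\|\boldsymbol\psi'-\boldsymbol\psi\|_1\le(nM/\lambda)^{1/2}=o(n)$.

In case (i), transform the covariate to the uniform scale. By Conditions 1 and 5, the support of every B-spline then has length at most $C_1/n$ for some constant $C_1$. Cut the ordered sample into *clusters* at the spacings larger than $C_1/n$. No B-spline is nonzero on two clusters, so $\mathcal V_n$ is the direct sum of its restrictions $\mathcal V_{\mathcal C}$ to the clusters $\mathcal C$.

Call a cluster large if it has more than $2N$ members, and small otherwise. A member of a large cluster has $N$ consecutive short spacings on one side. Uniform spacings are exchangeable, and any fixed number of them, multiplied by $n$, converge to independent standard exponentials. The expected fraction of observations in large clusters therefore has upper limit at most $2(1-e^{-C_1})^N$.

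Let $(\hat{\mathbf a},\hat{\mathbf v})$ attain (2) at $\mathbf y$. Put $e_i=y_i-\hat v_i$ and $\pi_i=\min_k|e_i-\hat a_k|$. Complementary slackness and (A.4) give

$$M\ge\sum_{i,k}w_k|u_{ik}-u_{ik}'|\,|e_i-\hat a_k|\ge\sum_i|\psi_i-\psi_i'|\pi_i. \tag{A.12}$$

A *circuit* of $\mathcal C$ is a vector $\mathbf c\in\mathcal V_{\mathcal C}^\perp$ with minimal nonempty support and $\|\mathbf c\|_1=1$. Its support determines it up to sign. Every vector of $\mathcal V_{\mathcal C}^\perp$ is a nonnegative combination of circuits whose nonzero entries agree with it in sign (Rockafellar, 1969). Define

$$m_{\mathcal C}(\mathbf a)=\min\Big|\sum_{i\in\mathcal C}c_i(y_i-a_{k(i)})\Big|,$$

where the minimum is over all circuits and all maps $k:\mathcal C\to\{1,\dots,K\}$, and is infinite if there is no circuit. Circuits are orthogonal to $\hat{\mathbf v}$, so each satisfies $\sum_i|c_i|\pi_i\ge m_{\mathcal C}(\hat{\mathbf a})$. Decomposing the restriction of $\boldsymbol\psi-\boldsymbol\psi'$ into circuits yields

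$$\sum_{i\in\mathcal C}|\psi_i-\psi_i'|\pi_i\ge m_{\mathcal C}(\hat{\mathbf a})\sum_{i\in\mathcal C}|\psi_i-\psi_i'|. \tag{A.13}$$

Let $B_n(\mathbf a)$ count the small clusters with $m_{\mathcal C}(\mathbf a)\le\eta$, and condition on the design. A small cluster has at most $C_N$ circuits and maps. Each circuit has an entry of modulus at least $1/(2N)$, so $\sum_ic_iy_i$ has density at most $2N\|g\|_\infty$. Hence $EB_n(\mathbf a)\le C_N\eta n$ for every $\mathbf a$.

The indicators in $B_n(\mathbf a)$ are independent across clusters. As $\mathbf a$ varies, they are determined by its position relative to at most $C_Nn$ hyperplanes in $\mathbb R^K$, so they form at most $C_Nn^K$ patterns. Symmetrization and Hoeffding's maximal inequality give

$$E\sup_{\mathbf a}B_n(\mathbf a)\le C_N\{\eta n+(n\log n)^{1/2}\}.$$

By (A.12) and (A.13),

$$\|\boldsymbol\psi-\boldsymbol\psi'\|_1\le M/\eta+2N\sup_{\mathbf a}B_n(\mathbf a)+\#\{\text{observations in large clusters}\}.$$

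Divide by $n$, and let $n\to\infty$, then $\eta\to0$, and then $N\to\infty$. □

*Proof of Theorem 2.* Put $\Lambda_n^0(\mathbf t)=L\{\mathbf y+\boldsymbol\zeta(\mathbf t)\}-L(\mathbf y)$. For all $\mathbf t$,

$$|\Lambda_n(\mathbf t)-\Lambda_n^0(\mathbf t)|\le Cn^{1/2}J_n^{-s}\|\mathbf t\|=o(1)\|\mathbf t\|. \tag{A.14}$$

The vector $-\mathbf T_n(\mathbf t)$ is a subgradient of $\Lambda_n^0$ at $\mathbf t$. Thus $\Lambda_n^0(\mathbf t)$ lies between $-\mathbf t^T\mathbf T_n$ and $-\mathbf t^T\mathbf T_n(\mathbf t)$, and is $O_p(1)$ for fixed $\mathbf t$.

(a) The first two assertions follow from Lemmas A.4 and A.1(b). By contiguity, the eigenvalue bounds $c$ and $C$ of Lemma A.4 also apply to $\mathbf A_n(\mathbf t)$ for fixed $\mathbf t$.

Take a finite $c/(4C)$-net of the unit sphere. For $\mathbf e$ in the net, Lemma A.1(c) shows that the limit laws of $\mathbf T_n(B\mathbf e)+B\mathbf A_n(B\mathbf e)\mathbf e$ have second moment at most $\mathrm{tr}\,\boldsymbol\Sigma$, whatever $B$ is. For large $B$, all these vectors therefore have norm at most $cB/4$ with limiting probability as close to one as desired.

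On that event and the event of the eigenvalue bounds, take any $\mathbf t\ne0$ and the net point $\mathbf e$ closest to $\mathbf t/\|\mathbf t\|$. Then $-\mathbf T_n(B\mathbf e)^T\mathbf t\ge cB\|\mathbf t\|/2$, so

$$\Lambda_n^0(\mathbf t)\ge\Lambda_n^0(B\mathbf e)-\mathbf T_n(B\mathbf e)^T(\mathbf t-B\mathbf e)\ge cB\|\mathbf t\|/2-O_p(1),$$

uniformly in $\mathbf t$. The point $-\bar{\boldsymbol\delta}$ belongs to every submodel, and $\Lambda_n(-\bar{\boldsymbol\delta})=O_p(1)$. By (A.14), all submodel minimizers are $O_p(1)$.

(b) Lemmas A.2 and A.5, together with (A.14), give (A.1), and hence (6).

(c) Work along a subsequence on which $(A_n,V_n)\xrightarrow{d}(A,V)$, and put $\hat t=n^{1/2}(\hat\beta-\beta_0)$. Fix $x_1<x<x_2$ and $\eta>0$. For large $n$, (A.14) shows that $T_n(x_1)<-\eta$ implies $\Lambda_n(x)>\Lambda_n(x_1)$, and hence $\hat t\le x$ by convexity. Likewise, $T_n(x_2)>\eta$ implies $\hat t>x$. Therefore

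$$P\{T_n(x_1)<-\eta\}\le P(\hat t\le x)\le P\{T_n(x_2)\le\eta\}.$$

Apply Lemma A.1(c), and let $\eta\to0$ and $x_1,x_2\to x$. Both bounds tend to $E\Phi(xAV^{-1/2})$, which is also the limit of $E\Phi(xA_nV_n^{-1/2})$. □

*Proof of Corollary 1.* Let $\mathbf P$ be the orthogonal projection onto $\mathcal V_n$, and let $\boldsymbol\ell$ have entries $\ell(\varepsilon_i)$. Since $\mathbf P\boldsymbol\psi=0$, the Cauchy–Schwarz inequality gives

$$\sigma_n^2=\frac{n\|\boldsymbol\psi\|_2^2}{(\boldsymbol\psi^T\boldsymbol\ell)^2}\ge\frac n{\boldsymbol\ell^T(\mathbf I-\mathbf P)\boldsymbol\ell}.$$

The diagonal part of the denominator is $(n-d_n)\mathcal I+o_p(n)$, by the weak law with bounded weights. The off-diagonal part has mean zero and variance at most $2n\mathcal I^2$. This proves the inequality.

Form the clusters of Lemma A.5 from the first covariate. The indicator of each cluster lies in $\mathcal V_n$, so $d_n/n\ge e^{-C_1}-o_p(1)$. For Laplace errors and the median, $\sigma^2_{wcqr}=1/\mathcal I$. By Theorem 2(b) or (c), every limit law of $n^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)$ is a mixture of laws $N(0,\sigma^2\boldsymbol\Sigma^{-1})$ with $\sigma^2\ge\sigma^2_{wcqr}/(1-e^{-C_1})$. This contradicts (4). □

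*Proof of Corollary 2.* By (6), $n^{1/2}(\Pi_S^T\hat{\boldsymbol\beta}_S-\boldsymbol\beta_0)=\mathbf H_S\mathbf T_n+(\mathbf H_S\mathbf A_n-\mathbf I)\bar{\boldsymbol\delta}+o_p(1)$. The delta method gives the first line of (7).

Put $\hat{\mathbf t}=n^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)=\mathbf A_n^{-1}\mathbf T_n+o_p(1)$. The preceding expansion equals $\hat{\mathbf t}+(\mathbf H_S\mathbf A_n-\mathbf I)(\hat{\mathbf t}+\bar{\boldsymbol\delta})+o_p(1)$. The vector $\hat{\mathbf t}+\bar{\boldsymbol\delta}-\hat{\boldsymbol\delta}$ is supported on the first block, so $\mathbf H_S\mathbf A_n-\mathbf I$ annihilates it. Averaging over $S$ gives the second line. □

*Proof of Corollary 3.* Consistency of $\hat{\mathbf A}$ follows from $\hat{\mathbf t}=O_p(1)$ and the uniformity of (A.1) on compact sets.

The same uniformity gives $D[2\{\boldsymbol\zeta(\hat{\mathbf t})+\mathbf z(\hat{\mathbf t})\}]=O_p(1)$. By (A.2) and (A.3), $\|\hat{\boldsymbol\psi}-\boldsymbol\psi\|_1=o_p(n)$. Let $\mathbf P'$ be the projection used for the $\hat{\mathbf U}_i$. Its diagonal entries lie in $[0,1]$ and sum to $o(n)$, so (A.5) gives

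$$\frac1n\sum_iE\|\hat{\mathbf U}_i-\mathbf U_i\|^2\le C(J_n')^{-2s}+\frac1n\sum_iE\{P'_{ii}\,\mathrm{tr}\,\boldsymbol\Sigma(\mathbf X_i)\}\to0.$$

Hence $\hat{\mathbf V}=n^{-1}\sum_i\psi_i^2\mathbf U_i\mathbf U_i^T+o_p(1)$. The weak law, applied given the design and the errors, replaces $\mathbf U_i\mathbf U_i^T$ by $\boldsymbol\Sigma(\mathbf X_i)$. Under Theorem 1, (A.5) further replaces $\psi_i$ by $\varphi(\varepsilon_i)$. In both cases $\hat{\mathbf V}-\mathbf V_n=o_p(1)$.

By (7), the studentized error of the center of the interval is

$$\mu_{\boldsymbol\beta}^T\mathbf A_n^{-1}\mathbf T_n\big/(\mu_{\boldsymbol\beta}^T\boldsymbol\Omega_n\mu_{\boldsymbol\beta})^{1/2}+o_p(1).$$

It is asymptotically standard normal by Theorem 1 or Theorem 2(a). □
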